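# On the limits of parameter tuning in the Douglas–Rachford operator splitting method

Claude

*Autonomous unpublished manuscript*

**Abstract** This note shows that tuning scalar parameters cannot improve the worst-case residual of the Douglas–Rachford method for two maximal monotone operators. The two step sizes and the relaxation factor may change at every iteration and may be chosen with full knowledge of the problem. In dimension at least four, the best worst-case squared residual after $N$ iterations is still exactly $N^N/(N+1)^{N+1}$ times the squared initial distance. The same value holds for convex minimization if the two step sizes agree within each iteration. When one operator is strongly monotone and Lipschitz continuous, tuning cannot improve the worst-case linear rate either. Finally, we construct one continuous problem in $\Re^4$ on which no tuning gives a residual of order $k^{-1/2}(\log k)^{-p}$ with $p>1$.

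**Keywords** Douglas–Rachford operator splitting method · Adaptive step sizes · Convergence rate · Lower bound

**Mathematics Subject Classification** 90C25 · 65K10 · 47H05

## 1 Introduction

Let $A$ and $B$ be maximal monotone operators in $\Re^n$. The problem to be solved is

$$0\in A(u)+B(u). \tag{1.1}$$

We call $(u^*,b^*)$ a solution pair if $b^*\in B(u^*)$ and $-b^*\in A(u^*)$, and we assume that one exists. For $\lambda>0$, let $J_A^\lambda=(I+\lambda A)^{-1}$ and $R_A^\lambda=2J_A^\lambda-I$. Each $z\in\Re^n$ can be written uniquely as $z=u+\lambda b$ with $b\in B(u)$. Its residual is

$$e(z,\lambda):=\tfrac12\big(z-R_A^\lambda R_B^\lambda z\big)=u-J_A^\lambda(u-\lambda b).$$

The relaxed Douglas–Rachford method [4,14] is

$$z^{k+1}=z^k-\gamma e(z^k,\lambda). \tag{1.2}$$

For $\gamma\in(0,2)$ and $z^*=u^*+\lambda b^*$, He and Yuan [10] proved that

$$\|e(z^k,\lambda)\|^2\le\frac{\|z^0-z^*\|^2}{\gamma(2-\gamma)(k+1)}. \tag{1.3}$$

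For constant parameters this estimate is well understood. Davis and Yin [3] obtained the rate $o(1/\sqrt k)$ for each fixed problem and showed that the exponent is sharp in infinite dimensions. For $\gamma=1$, it follows from Gu and Yang [7] that the exact worst-case factor after $N$ iterations is

$$c_N:=\frac{N^N}{(N+1)^{N+1}}.$$

Their example is a planar rotation, corresponding to $B=0$. The normal cones of two lines attain the same value [1].

In practice, however, the parameters are seldom kept constant. Varying $\lambda$ is the classical way to accelerate alternating direction iterations for commuting matrices [21], and many self-adaptive rules are in use [8,9,15,22]. Different step sizes for the two operators have also been studied [16,19]. For gradient descent, a step size schedule alone improves the worst-case order [2]. It is therefore natural to ask how far tuning can improve (1.3).

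The known planar examples do not answer this question. If $B=0$, one step with a large $\lambda$ lands arbitrarily close to a solution. Two lines can be handled to any accuracy by two tuned steps (Remark 3.2). The lower bound of order $1/\sqrt k$ in [6] concerns stationary methods. The oracle lower bound in [17] is only of order $1/k$, and it is attained by methods that store additional vectors [12,13].

To cover all the scalar choices above, we study the following scheme, started from any pair with $b^0\in B(u^0)$:

$$\begin{cases}
v^k+\mu_ka^k=u^k-\mu_kb^k, & a^k\in A(v^k),\\[2pt]
u^{k+1}+\nu_kb^{k+1}=u^k+\nu_kb^k-\tau_k(a^k+b^k), & b^{k+1}\in B(u^{k+1}).
\end{cases}\tag{1.4}$$

Here $\mu_k,\nu_k>0$ and $\tau_k\in\Re$ are arbitrary. A zero step size is also allowed for an operator that is single-valued and everywhere defined. Some special cases are:

- $\mu_k=\nu_k=\lambda$ and $\tau_k=\gamma\lambda$, which is (1.2);
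- $\mu_k=\nu_k=\tau_k$, which for subdifferentials is the alternating direction method of multipliers (ADMM) with penalty $1/\mu_k$ and multiplier $b^k$;
- $\tau_k=\mu_k+\nu_k$, the Peaceman–Rachford method with two parameter sequences;
- $\nu_k=0$ and $\tau_k=\mu_k$, the forward–backward method.

Our main result is that no choice of parameters in (1.4) improves the factor $c_N$, already for two skew-symmetric $4\times4$ matrices (Theorem 3.1). The problem is fixed before the parameters are chosen. Thus the result applies to every adaptive, randomized or learned rule, even one that knows the solution. We also obtain the exact linear rate when $B$ is strongly monotone and Lipschitz continuous (Theorem 3.2), and the factor $c_N$ for convex minimization when $\mu_k=\nu_k$ (Theorem 3.3). Finally, one nonlinear problem in $\Re^4$, independent of $N$, excludes every exponent larger than $1/2$ (Theorem 3.4).

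## 2 Preliminaries

We measure accuracy as in (1.3). A reference value $\lambda>0$ is fixed, and for the iterates of (1.4) we put $z^k:=u^k+\lambda b^k$. Multiplying $A$ and $B$ by $\lambda$, and dividing all parameters by $\lambda$, changes neither $u^k$ nor $z^k$. Hence we take $\lambda=1$ in the proofs. When only one step is discussed, we omit $k$ and denote the new pair by $(u^+,b^+)$.

The first lemma explains the form of (1.4). Its argument follows the idea of Ryu's classification of resolvent splittings [18].

**Lemma 2.1** *Let $\mu,\nu>0$, and let $p_1,p_2,d_1,d_2,d_3$ be real numbers. Suppose that the step*

$$v=J_A^\mu(p_1u+p_2b),\qquad u^++\nu b^+=d_1u+d_2b+d_3v,\qquad b^+\in B(u^+),$$

*leaves every solution pair of every problem (1.1) fixed. Then it produces the same pair as (1.4) with $\tau=\mu d_3$.*

*Proof* Take any $u,b\in\Re^n$ and let $B\equiv b$. If $A$ is the normal cone of $\{u\}$, then $(u,b)$ is a solution pair and $v=u$. This gives $d_1=1-d_3$ and $d_2=\nu$. If $A\equiv-b$, then $(u,b)$ is again a solution pair, and $v=p_1u+(p_2+\mu)b$ must satisfy $d_3(v-u)=0$. So either $d_3=0$ or $(p_1,p_2)=(1,-\mu)$. Since $u-v=\mu(a+b)$ in (1.4), the assertion follows in both cases. □

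We quote the upper bound. Gu and Yang [7] proved that $\|T^Nz-T^{N+1}z\|^2\le c_N\|z-z^*\|^2$ whenever $T$ is the resolvent of a maximal monotone operator and $Tz^*=z^*$. By [4], the map $I-e(\cdot,\lambda)$ is such a resolvent.

**Lemma 2.2** *For every $N\ge1$, the scheme (1.2) with $\gamma=1$ satisfies $\|e(z^N,\lambda)\|^2\le c_N\|z^0-z^*\|^2$.*

When $A$ and $B$ are matrices, the first line of (1.4) gives $(I+\mu A)(a+b)=(A+B)u$. Therefore

$$u^+=u-\tau(I+\nu B)^{-1}(I+\mu A)^{-1}(A+B)u. \tag{2.1}$$

We shall treat the larger class of steps

$$u^+=u-PQ(A+B)u, \tag{2.2}$$

where one of $P,Q$ is a real rational function of $A$ and the other is a real rational function of $B$. This class permits negative step sizes and an exchange of the two operators. It also contains Tseng's forward–backward–forward step [20], for which $PQ=\mu(I-\mu B)(I+\mu A)^{-1}$.

We identify $\Re^4$ with the quaternions, with orthonormal basis $1,\mathbf i,\mathbf j,\mathbf{ij}$. Recall that $\|xy\|=\|x\|\|y\|$ and $\langle xu,u\rangle=(\operatorname{Re}x)\|u\|^2$. In particular, multiplication by a unit quaternion on either side preserves inner products. Define $Au=\alpha u$ and $Bu=\beta u$, where

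$$\alpha=-\mathbf i,\qquad \beta=\sigma+(1-q)\mathbf i+\sqrt{1-\sigma^2-(1-q)^2}\;\mathbf j. \tag{2.3}$$

The next lemma is the key to Theorems 3.1 and 3.2.

**Lemma 2.3** *For the operators (2.3), every step of the form (2.2) satisfies*

$$\|u^+\|^2\ge\Big(1-\frac q2\Big)\|u\|^2\qquad\text{if }\sigma=0\text{ and }0<q\le1, \tag{2.4}$$

$$\|u^+\|^2\ge\frac{1-\sigma}{1+\sigma}\,\|u\|^2\qquad\text{if }0<q=\sigma<1. \tag{2.5}$$

*Proof* In both cases $\alpha$ and $\beta$ are non-real unit quaternions with $\langle\alpha,\beta\rangle=q-1$. Put $\delta=\alpha+\beta$. Then

$$\|\delta\|^2=2q,\qquad\langle\alpha,\delta\rangle=\langle\beta,\delta\rangle=q,\qquad\langle1,\delta\rangle=\sigma.$$

Moreover, $\langle\alpha\beta,\delta\rangle=\langle\beta,1\rangle+\langle\alpha,1\rangle=\sigma$, and likewise $\langle\beta\alpha,\delta\rangle=\sigma$.

We may assume $PQ\ne0$. The sets $\operatorname{span}\{1,\alpha\}$ and $\operatorname{span}\{1,\beta\}$ are fields. Hence $PQ$ is left multiplication by $w^{-1}$, where $w=xy$ or $w=yx$ for some nonzero $x=x_0+x_1\alpha$ and $y=y_0+y_1\beta$ with real coefficients. In either order, $\|w\|=\|x\|\|y\|$ and

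$$\langle w,\delta\rangle=\sigma(x_0y_0+x_1y_1)+q(x_0y_1+x_1y_0). \tag{2.6}$$

Now $u^+=w^{-1}(w-\delta)u$, and $\|w-\delta\|$ is at least the distance from $w$ to the line spanned by $\delta$. Thus

$$\|u^+\|^2\ge\Big(1-\frac{\langle w,\delta\rangle^2}{2q\|w\|^2}\Big)\|u\|^2. \tag{2.7}$$

If $\sigma=0$, then $\|x\|^2=x_0^2+x_1^2$ and $\|y\|^2=y_0^2+y_1^2$. The Cauchy–Schwarz inequality in (2.6) gives $|\langle w,\delta\rangle|\le q\|w\|$, and (2.4) follows.

If $q=\sigma$, then (2.6) factors as $\sigma(x_0+x_1)(y_0+y_1)$. We have

$$\|x\|^2\ge\tfrac12(x_0+x_1)^2,\qquad \|y\|^2=y_0^2+2\sigma y_0y_1+y_1^2\ge\tfrac{1+\sigma}2(y_0+y_1)^2.$$

Hence $\langle w,\delta\rangle^2\le4\sigma^2\|w\|^2/(1+\sigma)$, and (2.7) gives (2.5). □

For convex minimization we track an area instead of a norm. Let $c,s>0$ with $c^2+s^2=1$. In $\Re^2\times\Re^2$, let $A$ and $B$ be the normal cones of the planes

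$$V=\{(cx,sx):x\in\Re^2\}\qquad\text{and}\qquad U=\{(x,0):x\in\Re^2\}, \tag{2.8}$$

respectively. The only solution pair is $(0,0)$. Every pair with $b\in B(u)$ has the form $u=(x,0)$, $b=(0,y)$.

**Lemma 2.4** *For the problem (2.8), a step of (1.4) satisfies*

$$\det(x^+,y^+)=(1-s^2g)\det(x,y),\qquad g:=1-\Big(1-\frac\tau\mu\Big)\Big(1-\frac\tau\nu\Big). \tag{2.9}$$

*Moreover, both $\|u-v\|\|a+b\|$ and $\|e(u+b,1)\|^2$ are at least $2s^2|\det(x,y)|$.*

*Proof* The point $v$ is the projection of $(x,-\mu y)$ onto $V$. Hence

$$\mu(a+b)=u-v=s\,(sx+c\mu y,\;-cx+s\mu y). \tag{2.10}$$

The second line of (1.4) becomes

$$x^+=\Big(1-\frac{\tau s^2}\mu\Big)x-\tau cs\,y,\qquad y^+=\frac{\tau cs}{\mu\nu}\,x+\Big(1-\frac{\tau s^2}\nu\Big)y. \tag{2.11}$$

The coefficient matrix has determinant $1-s^2\tau(\mu+\nu-\tau)/(\mu\nu)=1-s^2g$, which proves (2.9). By (2.10),

$$\|u-v\|\|a+b\|=s^2\big(\|x\|^2/\mu+\mu\|y\|^2\big)\ge2s^2\|x\|\|y\|\ge2s^2|\det(x,y)|.$$

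For $\mu=1$, the left-hand side is $\|e(u+b,1)\|^2$. □

The last lemma concerns a nonlinear relative of (2.3). Let $\ell:(0,\infty)\to(0,\infty)$ be bounded, nondecreasing, continuous and piecewise affine, with finitely many breakpoints in each compact subinterval. Put

$$\kappa(r)=\frac{\ell(r)}r,\qquad E(r)=\int_r^\infty\frac{\ell(t)^2}{t^3}\,dt,\qquad\theta(r)=\tfrac12\exp(-E(r)),\qquad\omega=\theta\,(\kappa+\mathbf j).$$

On the quaternions, define

$$A(v)=-\mathbf iv+\omega(\|v\|)\,v\quad(v\neq0),\qquad A(0)=0,\qquad B(u)=\mathbf iu. \tag{2.12}$$

**Lemma 2.5** *The operators (2.12) are continuous and maximal monotone, and $0$ is the only solution of (1.1). Consider a step of (1.4) from $u\ne0$, and evaluate $\kappa$ and $\theta$ at $\|v\|$. Then*

$$\tfrac23\|u\|\le\|v\|\le2\|u\|,\qquad\|u^+\|\ge\frac{\|v\|}{\sqrt{1+\kappa^2}}, \tag{2.13}$$

$$\|u^+\|\ge\exp(-2\theta^2)\|u\|\qquad\text{if }\kappa\le\theta. \tag{2.14}$$

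*In addition,*

$$\|e(u+Bu,1)\|\ge\tfrac13\,\theta\big(\|u\|/2\big)\,\|u\|. \tag{2.15}$$

*Proof* Since $\ell$ is nondecreasing, $E\ge\kappa^2/2$. Therefore $0<\|\omega\|=\theta\sqrt{1+\kappa^2}\le1/2$. So $M:=A+B$ is continuous and vanishes only at $0$.

Write $M(v)=h(r)v/r+\theta(r)\mathbf jv$, where $r=\|v\|$ and $h=\ell\theta$. We have $r\theta'=\kappa^2\theta$ and, away from the breakpoints, $h'\ge\ell\theta'=\kappa^3\theta$. Given $w\in\Re^4$, let $w_1,w_2$ be its components along the orthonormal vectors $v/r$ and $\mathbf jv/r$. Then

$$\begin{aligned}\langle w,M'(v)w\rangle&=h'w_1^2+\frac hr\big(\|w\|^2-w_1^2\big)+r\theta'w_1w_2\\&\ge\kappa\theta\big(\kappa^2w_1^2+\kappa w_1w_2+w_2^2\big)\ge0.\end{aligned}$$

Integration along segments that avoid $0$, followed by continuity, shows that $M$ is monotone. As $B$ is skew-symmetric, $A=M-B$ is monotone too. Both operators are maximal because they are continuous and everywhere defined.

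Let $\mathbb C=\operatorname{span}\{1,\mathbf i\}$. The first line of (1.4) gives $v\ne0$ and

$$u=(1+\xi\omega)v,\qquad \xi:=\mu(1-\mu\mathbf i)^{-1}\in\mathbb C,\qquad\|\xi\|\le1. \tag{2.16}$$

Since $\|\xi\omega\|\le1/2$, this proves the first part of (2.13). Next, $a+b=(1+\mathbf i\xi)\omega v$, so

$$u^+=u-\tau(1+\nu\mathbf i)^{-1}(a+b)=\big(1+\zeta\kappa+\zeta\mathbf j\big)v$$

for some $\zeta\in\mathbb C$. The planes $\mathbb C$ and $\mathbb C\mathbf j$ are orthogonal. Applying the Cauchy–Schwarz inequality to $1=(1+\zeta\kappa)-\kappa\zeta$, we obtain

$$\frac{\|u^+\|^2}{\|v\|^2}=\|1+\zeta\kappa\|^2+\|\zeta\|^2\ge\frac1{1+\kappa^2}.$$

This completes the proof of (2.13).

If $\kappa\le\theta$, then (2.16) gives $\|u\|^2/\|v\|^2\le(1+\theta^2)^2+\theta^2\le(1+\theta^2)^3$. Hence $\|u^+\|^2\ge(1+\theta^2)^{-4}\|u\|^2$, which implies (2.14).

Finally, take $\mu=1$ in (2.16). Then $\|e(u+Bu,1)\|=\|\xi\omega v\|\ge\theta(\|v\|)\|v\|/\sqrt2$. Since $\theta$ is increasing and $\|v\|\ge\frac23\|u\|$, we get (2.15). □

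## 3 Main results

We first determine the best worst-case residual that any tuning of (1.4) can achieve.

**Theorem 3.1** *Let $\lambda>0$ and $N\ge1$. There are skew-symmetric $4\times4$ matrices $A$ and $B$, with a unique solution pair, such that for every starting point, every choice of parameters in (1.4) and every $k\ge0$,*

$$\|e(z^k,\lambda)\|^2\ge\frac1{N+1}\Big(\frac N{N+1}\Big)^k\|z^0-z^*\|^2. \tag{3.1}$$

*This remains true for arbitrary steps of the form (2.2). Consequently, for $n\ge4$,*

$$\sup_{\rm problems}\ \inf_{\rm parameters}\frac{\|e(z^N,\lambda)\|^2}{\|z^0-z^*\|^2}=\inf_{\rm parameters}\ \sup_{\rm problems}\frac{\|e(z^N,\lambda)\|^2}{\|z^0-z^*\|^2}=c_N. \tag{3.2}$$

*Here the supremum is over all problems (1.1) in $\Re^n$, their solution pairs, and starting pairs with $z^0\ne z^*$.*

*Proof* Take (2.3) with $\sigma=0$ and $q=2/(N+1)$. Both matrices are skew-symmetric and $A+B$ is invertible, so $z^*=0$. For $z=(1+\beta)u$ we have $e(z,1)=(1+\alpha)^{-1}(\alpha+\beta)u$. Hence

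$$\|z\|^2=2\|u\|^2,\qquad\|e(z,1)\|^2=q\|u\|^2=\frac{\|z\|^2}{N+1}. \tag{3.3}$$

Applying (2.4) $k$ times gives (3.1).

For $n>4$, extend both matrices by an identity block and start the extra coordinates at zero. Then (3.1) with $k=N$ shows that the first quantity in (3.2) is at least $c_N$. It does not exceed the second, which is at most $c_N$ by Lemma 2.2. □

Thus the constant choice $\mu_k=\nu_k=\tau_k=\lambda$ is exactly optimal for every $N$. Since $c_N>\exp(-1)/(N+1)$, no tuning reduces the bound (1.3) with $\gamma=1$ by more than the factor $\exp(1)$.

*Remark 3.1* The obstruction is not tied to the chosen residual. In this example $\|(A+B)u^k\|$ is a constant multiple of $\|u^k-u^*\|$, and $\|u^k-u^*\|^2\ge\exp(-1)\|u^0-u^*\|^2$ for all $k\le N$. The intermediate points are no better, because $v^k=(1+\mu_k\alpha)^{-1}(1-\mu_k\beta)u^k$ has the same norm as $u^k$.

The same family of matrices determines the linear rate. The upper bound below is known, together with its tightness for constant parameters [5]. The new assertion is the lower bound for arbitrary parameters.

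**Theorem 3.2** *Let $L>0$, $0<\sigma<1$ and $\lambda=1/L$. If $B:\Re^n\to\Re^n$ is $L$-Lipschitz continuous and $\sigma L$-strongly monotone, then (1.2) with $\gamma=2$ satisfies*

$$\|z^{k+1}-z^*\|^2\le\frac{1-\sigma}{1+\sigma}\,\|z^k-z^*\|^2. \tag{3.4}$$

*There is a linear problem of this kind in $\Re^4$ on which every step of (1.4), and every step of the form (2.2), satisfies the reverse inequality.*

*Proof* We may take $L=1$. Given $u$ and $\tilde u$, let $d=u-\tilde u$ and $d'=Bu-B\tilde u$. Then

$$2\langle d,d'\rangle\ge2\sigma\|d\|^2\ge\sigma\big(\|d\|^2+\|d'\|^2\big).$$

This gives $(1+\sigma)\|d-d'\|^2\le(1-\sigma)\|d+d'\|^2$. Since $R_B^1(u+Bu)=u-Bu$ and $R_A^1$ is nonexpansive, (3.4) follows.

For the reverse inequality, take (2.3) with $q=\sigma$. Then $A$ is skew-symmetric, while $B$ is an isometry and is $\sigma$-strongly monotone. We have $z^*=0$ and $\|z^k\|=\|1+\beta\|\|u^k\|$, so (2.5) applies. □

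Skew-symmetric matrices are not subdifferentials unless they vanish. Convex minimization therefore needs a separate example. Let $g_k$ be the number $g$ in (2.9) at step $k$.

**Theorem 3.3** *Let $\lambda>0$, $N\ge1$ and $G\ge1$. There are two planes in $\Re^4$, with normal cones $A$ and $B$, and a starting pair with $z^0\neq z^*$, for which the following holds. Whenever the parameters of (1.4) satisfy $g_k\le G$ for all $k$,*

$$\min\Big\{\|e(z^k,\lambda)\|^2,\ \lambda\|u^k-v^k\|\|a^k+b^k\|\Big\}\ge\frac{c_N}G\,\|z^0-z^*\|^2,\qquad0\le k\le N. \tag{3.5}$$

*In particular, (3.2) remains true if $A$ and $B$ are restricted to subdifferentials of closed proper convex functions and the parameters are restricted by $\mu_k=\nu_k$.*

*Proof* Take (2.8) with $s^2=1/(G(N+1))$, and start from $x^0=(1,0)$ and $y^0=(0,1)$. Then $\|z^0-z^*\|^2=2$ and $\det(x^0,y^0)=1$. Since $1-s^2g_k\ge N/(N+1)$, the identity (2.9) gives

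$$\det(x^k,y^k)\ge\Big(\frac N{N+1}\Big)^N,\qquad 0\le k\le N.$$

The last assertion of Lemma 2.4 now yields (3.5). If $\mu_k=\nu_k$, then $g_k\le1$ for every real $\tau_k$. So we may take $G=1$, and Lemma 2.2 supplies the matching upper bound. □

The case $G=1$ covers ADMM with arbitrary scalar penalties and relaxation factors. The second term in (3.5) shows that a tuning rule may trade $\|u^k-v^k\|$ against $\|a^k+b^k\|$, but cannot improve the worst case of their product. For unequal step sizes with $0\le\tau_k\le2\min\{\mu_k,\nu_k\}$, we may take $G=2$.

*Remark 3.2* The formulas (2.11) also hold for two lines, with scalar $x$ and $y$. There tuning succeeds even with $\mu=\nu$. One step with suitable parameters makes $y=0$. A second step with $\tau=\mu/s^2$ sends $(x,0)$ to $(0,cx/(s\mu))$, which is arbitrarily small for large $\mu$.

Some restriction on $g_k$ is also needed for the two planes. The steps $(\mu,\nu)=(\epsilon,1/\epsilon)$ and $(1/\epsilon,\epsilon)$, both with $\tau=\epsilon/s^2$, reduce $x$ and $y$ to $O(\epsilon)$. We do not know whether another convex problem resists unrestricted unequal step sizes.

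The examples in Theorems 3.1 and 3.3 depend on $N$. This leaves open the possibility that tuning gives a better exponent on each fixed problem in $\Re^n$. The last theorem excludes it.

**Theorem 3.4** *Let $\lambda>0$. There are continuous single-valued maximal monotone operators $A$ and $B$ in $\Re^4$, with a unique solution $u^*$, such that for every $u^0\ne u^*$, every choice of parameters in (1.4) and every $p>1$,*

$$\limsup_{k\to\infty}\ \sqrt k\,(\log k)^p\,\|e(z^k,\lambda)\|=\infty. \tag{3.6}$$

*Proof* We choose $\ell$ in (2.12) so that the solution is surrounded by shells which can be neither skipped nor crossed quickly. Put $\ell_1=1$ and, for $m\ge1$,

$$K_m=\exp(1/\ell_m),\qquad t_m=\frac{\ell_m}{K_m},\qquad\rho_m=\frac{t_m}{2K_m},\qquad\ell_{m+1}=\frac{\rho_m}{16}\exp(-K_m^2).$$

Then $K_1>2$, $K_{m+1}\ge2K_m$, $2\rho_m\le t_m$ and $2t_{m+1}\le\ell_{m+1}\le\rho_m/8$. Set $t_0=\infty$. Let $\ell=\ell_m$ on $[2t_m,t_{m-1})$, and let $\ell$ increase affinely from $\ell_{m+1}$ to $\ell_m$ on $[t_m,2t_m]$. This function meets the requirements of Lemma 2.5.

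We first estimate $\kappa$ and $\theta$. We have $\ell\le\ell_l$ on $[t_l,t_{l-1})$ for each $l$, and $\ell\ge\ell_m$ on $[2t_m,\infty)$. Therefore

$$\kappa\le K_m\ \text{ on }[t_m,\infty),\qquad\frac{K_m^2}8\le E(t_m)\le\frac12\sum_{l=1}^mK_l^2\le\frac23K_m^2. \tag{3.7}$$

Let $\Omega_m=[\rho_m/8,t_m]$ and $\theta_m=\theta(t_m)$. For $r\in\Omega_m$ we have $\ell(r)=\ell_{m+1}$, so

$$\kappa(r)\le\tfrac12\exp(-K_m^2),\qquad 0\le E(r)-E(t_m)\le\tfrac12\kappa(r)^2\le\tfrac12.$$

In particular $E(r)\le K_m^2$. It follows that

$$\kappa\le\theta\quad\text{and}\quad\theta_m/2\le\theta\le\theta_m\qquad\text{on }\Omega_m. \tag{3.8}$$

Now consider any run of (1.4) with $u^0\ne0$. If $\inf_k\|u^k\|>0$, then (3.6) follows from (2.15). Otherwise, take any $m$ with $\rho_m\le\|u^0\|$. Let $k_1$ be the first index with $\|u^{k_1}\|<\rho_m/4$, and let $k_0$ be the last index before $k_1$ with $\|u^{k_0}\|\ge\rho_m$.

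We claim that $\|u^{k_0+1}\|\ge\rho_m/2$. If $\|v^{k_0}\|\ge t_m$, then (2.13) and (3.7) give $\|u^{k_0+1}\|\ge t_m/(2K_m)=\rho_m$. If not, then $\|v^{k_0}\|\in\Omega_m$ by (2.13). In that case (2.14), (3.8) and $\theta\le1/2$ give $\|u^{k_0+1}\|\ge\exp(-1/2)\rho_m\ge\rho_m/2$. This proves the claim.

For $k_0<k<k_1$ we have $\rho_m/4\le\|u^k\|<\rho_m$, and hence $\|v^k\|\in\Omega_m$. By (2.14) and (3.8), each of these steps multiplies the norm by at least $\exp(-2\theta_m^2)$. Together they reduce it by more than a factor of two, so

$$2\theta_m^2(k_1-k_0-1)>\log2.$$

The index $k=k_1-1$ therefore satisfies

$$k\ge\frac1{4\theta_m^2}=\exp\big(2E(t_m)\big)\ge\exp(K_m^2/4).$$

At this index $\|u^k\|\ge\rho_m/4$, so (2.15) and (3.8) give $\|e(z^k,1)\|\ge\theta_m\rho_m/24$. Since $\rho_m=1/(2K_m^2\log K_m)$, we conclude that

$$\sqrt k\,(\log k)^p\,\|e(z^k,1)\|\ge\frac{(K_m^2/4)^p}{96\,K_m^2\log K_m}.$$

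As $m\to\infty$, both $k$ and the right-hand side tend to infinity. This proves (3.6). □

These results concern the iterates of (1.4) with scalar parameters. They do not cover matrix-valued step sizes, averaged outputs, or methods that retain earlier iterates. The last restriction is essential. By keeping the single extra vector $z^0$, the Halpern iteration for $R_A^\lambda R_B^\lambda$ achieves $\|e(z^k,\lambda)\|\le\|z^0-z^*\|/(k+1)$ [11,13].

## References

1. Abbaszadehpeivasti, H., Zamani, M.: On the convergence rate of the Douglas–Rachford splitting algorithm. arXiv preprint (2025)
2. Altschuler, J.M., Parrilo, P.A.: Acceleration by stepsize hedging: silver stepsize schedule for smooth convex optimization. Math. Program. (2025)
3. Davis, D., Yin, W.: Convergence rate analysis of several splitting schemes. In: Splitting Methods in Communication, Imaging, Science, and Engineering, pp. 115–163. Springer, Cham (2016)
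4. Eckstein, J., Bertsekas, D.P.: On the Douglas–Rachford splitting method and the proximal point algorithm for maximal monotone operators. Math. Program. **55**, 293–318 (1992)
5. Giselsson, P.: Tight global linear convergence rate bounds for Douglas–Rachford splitting. J. Fixed Point Theory Appl. **19**, 2241–2270 (2017)
6. Golowich, N., Pattathil, S., Daskalakis, C., Ozdaglar, A.: Last iterate is slower than averaged iterate in smooth convex-concave saddle point problems. In: Conference on Learning Theory (2020)
7. Gu, G., Yang, J.: Tight sublinear convergence rate of the proximal point algorithm for maximal monotone inclusion problems. SIAM J. Optim. **30**, 1905–1921 (2020)
8. He, B.S., Liao, L.-Z., Wang, S.L.: Self-adaptive operator splitting methods for monotone variational inequalities. Numer. Math. **94**, 715–737 (2003)
9. He, B.S., Yang, H., Wang, S.L.: Alternating direction method with self-adaptive penalty parameters for monotone variational inequalities. J. Optim. Theory Appl. **106**, 337–356 (2000)
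10. He, B.S., Yuan, X.M.: On the convergence rate of Douglas–Rachford operator splitting method. Math. Program. **153**, 715–722 (2015)
11. Halpern, B.: Fixed points of nonexpanding maps. Bull. Am. Math. Soc. **73**, 957–961 (1967)
12. Kim, D.: Accelerated proximal point method for maximally monotone operators. Math. Program. **190**, 57–87 (2021)
13. Lieder, F.: On the convergence rate of the Halpern-iteration. Optim. Lett. **15**, 405–418 (2021)
14. Lions, P.L., Mercier, B.: Splitting algorithms for the sum of two nonlinear operators. SIAM J. Numer. Anal. **16**, 964–979 (1979)
15. Lorenz, D.A., Tran-Dinh, Q.: Non-stationary Douglas–Rachford and alternating direction method of multipliers: adaptive step-sizes and convergence. Comput. Optim. Appl. **74**, 67–92 (2019)
16. Nilsson, M., Åkerman, A., Giselsson, P.: Extending Douglas–Rachford splitting for convex optimization. arXiv preprint (2025)
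17. Park, J., Ryu, E.K.: Exact optimal accelerated complexity for fixed-point iterations. In: International Conference on Machine Learning (2022)
18. Ryu, E.K.: Uniqueness of DRS as the 2 operator resolvent-splitting and impossibility of 3 operator resolvent-splitting. Math. Program. **182**, 233–273 (2020)
19. Santamaria, M.: Sharp convergence of extended Douglas–Rachford splitting with variable relaxation. arXiv:2611.29137 (2026)
20. Tseng, P.: A modified forward-backward splitting method for maximal monotone mappings. SIAM J. Control Optim. **38**, 431–446 (2000)
21. Varga, R.S.: Matrix Iterative Analysis. Prentice-Hall, Englewood Cliffs (1962)
22. Xu, Z., Figueiredo, M.A.T., Goldstein, T.: Adaptive ADMM with spectral penalty parameter selection. In: International Conference on Artificial Intelligence and Statistics (2017)
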